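# A Note on Answering Correction Queries with a Finite Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tîrnăucă proved that, when running time is unrestricted, length bounded correction queries and edit distance correction queries identify the same indexable classes as membership queries. Her proof uses a separate simulation for each type of correction, and the second one starts an open-ended search around every rejected string. We obtain both equalities, at full strength, from one short argument. Once a single positive example is known, each query can be answered as if the target were the finite set of its strings up to an explicit length. Apart from computability, the only property of the edit distance we need is that one operation adds at most one symbol. As a complement, we show that edit distance and prefix corrections are incomparable in polynomial time, as Tîrnăucă conjectured.

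**Keywords:** query learning, membership query, correction query, edit distance.

## 1 Introduction

A teacher who repairs a wrong sentence seems more useful than one who only rejects it. In Angluin's query learning model [1], the second teacher answers *membership queries* (MQs), and the first answers *correction queries*. The repair may be a shortest completion of the queried string [2], the set of all its short completions [3], or a nearest string of the target language [4]. These choices lead to *prefix*, *length bounded* and *edit distance* correction queries (PCQs, LBCQs and EDCQs).

Tîrnăucă and Kobayashi [5] showed that PCQs identify more classes than MQs, and Tîrnăucă and Knuutila [6] did the same for polynomial time learners. The main result of Tîrnăucă's note [7], stated there as Theorems 1 and 2, is that the other two types behave differently: without time bounds, LBCQs and EDCQs are exactly as powerful as MQs.

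The proofs in [7] are the simplest earlier ones that we know. They are already elementary, so the room for improvement is small. We keep their general scheme, which is to run the given learner and answer its questions by means of MQs. What we remove is the separate treatment of the two query types and the search through edit distance spheres. One length bound replaces both.

The device behind this bound is classical: a known feasible point confines a minimization to a bounded region, as in the usual proof that a non-empty closed subset of $\mathbb{R}^n$ contains a point nearest to a given one. That sufficiently long strings do not affect a nearest example is also used, for a particular class and in a negative result, by Mousawi, San Pietro and Zilles [8, Theorem 7].

Section 2 fixes the terminology. Section 3 gives the proof and compares it with the original. Section 4, on which that proof does not depend, deals with polynomial time learning.

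## 2 Preliminaries

We fix a finite ordered alphabet $\Sigma$. We write $\lambda$ for the empty string, $|w|$ for the length of $w\in\Sigma^*$, and $\Sigma^n$ for the set of strings of length $n$. The *lex-length order* lists strings by increasing length and breaks ties lexicographically.

The *edit distance* $d(w,u)$ is the least number of insertions, deletions and substitutions of single symbols that turn $w$ into $u$. It is symmetric and computable [9]. Each operation adds at most one symbol, so

$$|u|\le |w|+d(w,u). \tag{1}$$

### 2.1 Learning Models

Our models are those of [7]. An *indexable class* is a sequence $\mathcal C=(L_i)_{i\ge1}$ of non-empty languages for which "$w\in L_i$" is decidable from $w$ and $i$. An algorithm *learns* $\mathcal C$ if, for every target $L\in\mathcal C$ and all truthful answers to its queries, it halts and outputs an index $i$ with $L_i=L$. A query is a string $w$, and the answer depends on its type.

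- **Membership queries.** The teacher says whether $w\in L$.
- **Prefix correction queries.** The teacher returns the lex-length least $v$ with $wv\in L$, or a special symbol $\Theta$ if there is none.
- **Length bounded correction queries.** For a fixed $l\ge0$, the teacher returns $\{v \mid wv\in L,\ |v|\le l\}$. We call such a query an $l$BCQ.
- **Edit distance correction queries.** The teacher says Yes if $w\in L$, and otherwise returns some $u\in L$ minimizing $d(w,u)$.

The indexable classes learnable in these four ways form the collections *MemQ*, *PCorQ*, *lBCorQ* and *EditCorQ*, respectively. The union of *lBCorQ* over all $l$ is *LBCorQ*.

## 3 Learning with Correction Queries

### 3.1 Learning with Length Bounded and Edit Distance Correction Queries

If a non-empty finite language is given as a list, both types of query can be answered by going through the list. We reduce the general case to this one.

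**Theorem 1 (Tîrnăucă [7, Theorems 1 and 2]).** *For every $l\ge0$,*
$$\mathit{lBCorQ}=\mathit{EditCorQ}=\mathit{MemQ}.$$

*Proof.* The answer to either type of correction query reveals whether the queried string is in the target, so *MemQ* is included in the other two collections.

Conversely, let $\mathcal Alg$ learn $\mathcal C$ with $l$BCQs or EDCQs, and let $L\in\mathcal C$ be the target. Ask MQs in lex-length order until some $x\in L$ is found; this happens because $L\neq\emptyset$. Then run $\mathcal Alg$. Whenever it queries a string $w$, use MQs to list the finite language

$$F=\{u\in L \mid |u|\le |w|+d(w,x)+l\},$$

and answer as if $F$ were the target.

By (1), $x\in F$. A string $u\in L\setminus F$ is too long to be of the form $wv$ with $|v|\le l$, and by (1) it is farther from $w$ than $x$ is:
$$d(w,u)\ge |u|-|w|>d(w,x).$$
Such strings therefore affect neither type of answer, and our answer is truthful for $L$. Hence $\mathcal Alg$ halts with an index of $L$, which we output. □

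### 3.2 Comparison with the Original Proof

In [7], an $l$BCQ is simulated by querying the short extensions of $w$. An EDCQ is simulated by a different procedure, Algorithm 1 of that paper, whose nested loops examine the spheres $\{u\mid d(w,u)=i\}$ for $i=1,2,\dots$ until one meets $L$. (As printed, the assignment $i:=1$ has to be moved in front of the outer loop.) One then needs to know that every sphere is finite, that it can be listed effectively, that each search terminates, and that the first string found is a nearest one.

In the proof above, one construction serves both query types and no sphere is generated. The strings to be examined for a query are specified before any of them is tested, so the simulation of a query needs no termination argument or loop invariant. Its correctness comes from (1) alone.

Only one open-ended search remains, namely the search for $x$. It is performed once and involves neither the learner nor the distance. Some such search is unavoidable: one EDCQ identifies any singleton language, whereas a fixed number of MQs can distinguish only finitely many languages.

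The simplification concerns the argument and not the number of queries. For $l$BCQs, the simulation in [7] is the more economical one.

### 3.3 The Global Picture

Together with the result of [5], which also follows from the example in Proposition 1 below, Theorem 1 gives

$$\mathit{MemQ}=\mathit{LBCorQ}=\mathit{EditCorQ}\subsetneq\mathit{PCorQ}.$$

The proof applies unchanged to a learner that mixes LBCQs with EDCQs and chooses a new bound $l$ for every query. It also shows that $F$ and $L$ have the same set of strings nearest to $w$. The theorem therefore remains true if the learner relies on a fixed computable rule for choosing from that set, such as taking its least element.

## 4 Polynomial Time Learning with Correction Queries

The prefix *Pol* indicates that the learner must run in time polynomial in the size of the target. Our examples consist of finite languages over $\Sigma=\{a,b\}$, with $a$ before $b$. Their size is the number of states of the minimal deterministic automaton, and indices are written in binary.

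### 4.1 Polynomial Time Learning with PCQs

The next statement is Proposition 3 of [7], where it is derived from results of [6] on reversible languages. A smaller class suffices, by the standard argument that a halting learner tests only finitely many strings.

**Proposition 1.** $\mathit{PolPCorQ}\setminus\mathit{PolEditCorQ}\ne\emptyset$.

*Proof.* Consider the languages $M_n=\{\lambda,a^n\}$ for $n\ge0$. The PCQ $a$ is answered by $\Theta$ if $n=0$ and by $a^{n-1}$ otherwise. Since $M_n$ has size at least $n+1$, the class is in *PolPCorQ*.

An MQ learner that identifies $M_0$ does so without querying $a^n$ for some $n\ge1$. It then gives the same output when the target is $M_n$. So the class is not in *MemQ*, and by Theorem 1 it is not even in *EditCorQ*. □

### 4.2 Polynomial Time Learning with EDCQs

The opposite separation is conjectured in [7, Section 4.3], with balls of strings as the suggested witness. We know of no earlier proof. We use a different class, in which one long string is hidden behind many short ones.

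**Proposition 2.** $\mathit{PolEditCorQ}\setminus\mathit{PolPCorQ}\ne\emptyset$.

*Proof.* For $n\ge1$ and $w\in\Sigma^n$, let
$$L_w=\Sigma^n\cup\{wa^{n+1}\},$$
and index these languages in the lex-length order of $w$. The size of $L_w$ is at least $2n+2$, because it is a finite language containing a string of length $2n+1$. It is at most $3n+3$: take one state for each prefix of $wa^{n+1}$, $n$ states that count the length of an input deviating from $w$, and a dead state.

Two EDCQs identify $L_w$ in polynomial time. The correction of $\lambda$ is a shortest string of $L_w$, which reveals $n$. Next, query $q=a^{2n+1}$. We have $d(q,wa^{n+1})\le n$, while by (1) every string of length $n$ is at distance at least $n+1$ from $q$. So the answer is either $wa^{n+1}$ or Yes, and in the latter case $w=a^n$.

Now compare the answers to a PCQ $u$ for the languages $L_w$ and $\Sigma^n$. If $|u|\le n$, both are $a^{n-|u|}$. If $|u|>n$ and $u$ does not begin with $w$, both are $\Theta$. Thus each answer for $\Sigma^n$ is truthful for all but at most one of the $2^n$ languages $L_w$ with $|w|=n$.

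Suppose that, for some polynomial $p$, a learner identifies every $L_w$ with at most $p(|w|)$ PCQs. Choose $n$ with $2^n\ge p(n)+2$, and answer up to $p(n)$ of its queries according to $\Sigma^n$. These answers are truthful for at least two different languages $L_w$ with $|w|=n$. The learner must then halt with the same output for both, a contradiction. □

### 4.3 The Global Picture

For fixed $l$ and $\Sigma$, an $l$BCQ amounts to a constant number of MQs, so $\mathit{PolLBCorQ}=\mathit{PolMemQ}$, as shown in [7]. Membership can be read directly from the answer to a PCQ or an EDCQ, so *PolMemQ* is included in both *PolPCorQ* and *PolEditCorQ*.

By Propositions 1 and 2, these last two collections are incomparable. In particular, both inclusions are strict, which recovers the corresponding results of [6] and [7, Proposition 2].

## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation 75(2), 87–106 (1987)
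2. Becerra-Bonache, L., Dediu, A.H., Tîrnăucă, C.: Learning DFA from correction and equivalence queries. In: ICGI 2006. LNCS (LNAI), vol. 4201, pp. 281–292. Springer (2006)
3. Tîrnăucă, C.: Learning reversible languages from correction queries only. Manuscript, cited in [7]
4. Becerra-Bonache, L., de la Higuera, C., Janodet, J.C., Tantini, F.: Learning balls of strings from edit corrections. Journal of Machine Learning Research 9, 1841–1870 (2008)
5. Tîrnăucă, C., Kobayashi, S.: A characterization of the language classes learnable with correction queries. In: TAMC 2007. LNCS, vol. 4484, pp. 398–407. Springer (2007)
6. Tîrnăucă, C., Knuutila, T.: Polynomial time algorithms for learning k-reversible languages and pattern languages with correction queries. In: ALT 2007. LNCS (LNAI), vol. 4754, pp. 272–284. Springer (2007)
7. Tîrnăucă, C.: A note on the relationship between different types of correction queries. In: ICGI 2008. LNCS (LNAI), vol. 5278. Springer (2008)
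8. Mousawi, S.M., San Pietro, P., Zilles, S.: Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820 (2026)
9. Wagner, R.A., Fischer, M.J.: The string-to-string correction problem. Journal of the ACM 21(1), 168–173 (1974)
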